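\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cluster States and a Mobility Edge in a Truncated Billiard
with Randomly Distributed Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guhr and St\"ockmann proposed that the band edge of a billiard with
many random point scatterers resembles a mobility edge. They replaced
the wave function amplitudes at the scatterers by independent
Gaussians. We ask what lies beyond the band edge without this
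replacement. We treat the square with periodic boundary conditions,
truncated to wavenumbers between $k-k^{1-\gamma}$ and $k$, where
$0<\gamma<1$, $2/\gamma$ is not an integer and $k\to\infty$. The
scatterers are Poisson distributed, with mean number proportional to
the number of modes. Their strengths are repulsive and have a small
fixed random spread. The band is the Gaussian one, but for small
enough $\gamma$ a tail of finitely many steps lies above it. Step $m$
holds of order $k^{2-m\gamma}$ states, produced by clusters of $m$
scatterers. If $(m-1)\gamma>1/2$, all but a vanishing fraction of them
are localized at a single cluster, and the levels obey Poisson
statistics. If $(m-1)\gamma<1/2$, on average a positive fraction of
them is spread over polynomially many clusters. The mobility edge in
this sense is given explicitly and can lie strictly inside the tail.
\end{abstract}

\section{Introduction}
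\label{sec1}

The levels of a disordered system are expected to follow random matrix
theory where the wave functions are extended, and Poisson statistics
where they are localized. The energy at which localization sets in is
called the mobility edge. Its position is known in few models.

St\"ockmann~\cite{St} and Guhr and St\"ockmann~\cite{GS} looked for it
in a billiard with $N$ modes and $L$ randomly placed point scatterers.
Two substitutions made their model solvable. The amplitudes of the
modes at the scatterers became independent Gaussians, as suggested by
Berry's conjecture~\cite{Berry}, and the empty billiard became a matrix
from the Gaussian Unitary Ensemble. They found a band at whose edges
the level repulsion fades, and compared this to a mobility edge. After
the substitutions, however, the ensemble is unitarily invariant, and
its eigenvectors are uniformly distributed at every energy. We
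therefore return to the actual positions. What then lies beyond the
band edge, and where do the states localize?

We answer this for the upper edge of a truncated square billiard with
periodic boundary conditions and slightly random strengths. Scatterers
within a few wavelengths of each other see correlated amplitudes. Such
clusters are too rare to change the band, but they can bind states at
a finite distance from it. We compute the density of these states.
Above an explicit energy, almost all of them sit on single clusters and
have Poisson statistics. Below it, on average a positive fraction of
the tail states in every interval is shared by many clusters.

That impurity clusters cause tails goes back to Lifshitz~\cite{Lif}.
The relation between the strength of a cluster and its energy is the
outlier formula for spiked covariance matrices~\cite{BBP}. Closest to
our Hamiltonian are the Euclidean random matrices of wave physics. For
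these, Skipetrov and Goetschy~\cite{SG} obtained the Marchenko--Pastur
law as an approximation, and Angelone et al.~\cite{ACFV} treated a
dense cloud of fixed size rigorously. Localization is known for Poisson
Schr\"odinger operators at low energy~\cite{GHK}, and for sums of
nearly orthogonal projections with random coefficients and a fixed
Toeplitz Gram matrix~\cite{PP}. These works do not locate a transition.
A similar tail occurs in critical Erd\H{o}s--R\'enyi graphs, where Alt,
Ducatez and Knowles~\cite{ADK} proved localization in its outer part.
Our threshold is the one suggested by counting resonances, as
Levitov~\cite{Lev} did for long--range hopping. Aizenman and
Warzel~\cite{AW} made such counting rigorous under hypotheses on the
tunnelling amplitudes. Here the main task is to estimate these
amplitudes, from both sides, through the random background of the other
scatterers. We know of no earlier determination of the tail or of the
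transition for this model.

Section~\ref{sec2} contains the model and the results. The density of
states is derived in Section~\ref{sec3}. Sections~\ref{sec4}
and~\ref{sec5} deal with the two sides of the mobility edge, and we
conclude in Section~\ref{sec6}. Estimates on the kernel of the empty
billiard are collected in the appendix.

\section{The Model and its Tail States}
\label{sec2}

The Hamiltonian is defined in Section~\ref{sec2.1}, and the results
are stated in Section~\ref{sec2.2}. Section~\ref{sec2.3} explains how
the average over the positions is done.

\subsection{Setup of the Model}
\label{sec2.1}

Let $\TT=(\mathbb{R}/2\pi\mathbb{Z})^2$, with integrals normalized to
total mass one. Fix $0<\gamma<1$ with $2/\gamma\notin\mathbb{Z}$ and
put $w=k^{1-\gamma}$. We keep the $N\sim2\pi kw$ plane waves with
$\xi\in\mathbb{Z}^2$ and $k-w<|\xi|\le k$, and work with the real
functions in their span. The functions
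$v_x(x')=N^{-1/2}\sum_\xi e^{i\xi\cdot(x'-x)}$ satisfy
\begin{equation}\label{frame}
\|v_x\|=1,\qquad \langle v_x,u\rangle=N^{-1/2}u(x),\qquad
N\int v_xv_x^*\,dx=1 .
\end{equation}
For an operator $A$ we write $A(x,y)=\langle v_x,Av_y\rangle$, and we
put $K(x,y)=\langle v_x,v_y\rangle$. The Hamiltonian is
\begin{equation}\label{ham}
H=H_0+\sum_l\lambda_l\,v_{x_l}v_{x_l}^*,\qquad
H_0=h\,\frac{-\nabla^2-(k-w)^2}{k^2-(k-w)^2},
\end{equation}
with fixed $h\ge0$. Up to an affine change of the energy, this is the
truncation of $-\nabla^2+g\sum_l\lambda_l\delta(x-x_l)$ with
$g\sim4\pi/h$. The strong coupling limit of Ref.~\cite{GS} is $h=0$.

The scatterers form a Poisson process $\omega$ with uniform positions
and mean number $L=\beta N$, where $\beta>0$ is fixed. The strengths
are independent. They have a fixed continuous density $\nu$, positive
on $(\lambda_0,1)$ and zero elsewhere, where
$(1+\sqrt\beta)^{-1}<\lambda_0<1$. Their spread may thus be as small as
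one likes. The eigenvalues and normalized eigenfunctions of $H$ are
$E_j$ and $u_j$, and all limits refer to $k\to\infty$.

For $\theta>1$ we define
\begin{equation}\label{Phi}
\Phi=\zeta+b_1,\qquad
\zeta(\theta)=\frac{h}{1-e^{-h/\theta}},\qquad
b_i(\theta)=\beta\int\Big(\frac{\lambda\theta}{\theta-\lambda}\Big)^i
\nu(\lambda)\,d\lambda ,
\end{equation}
with $\zeta=\theta$ for $h=0$. Here $\zeta'=(y/\sinh y)^2$ with
$y=h/2\theta$. Hence $\Phi'=\zeta'-b_2/\theta^2$ increases strictly
towards $1$. It is negative near $\theta=1$ by the condition on
$\lambda_0$, so it has a unique zero $\theta_*>1$. We put
\[
\cE_m=\Phi\big(\max(m,\theta_*)\big),\qquad m=1,2,\dots,
\]
and always parametrize energies above $\cE_1$ by $E=\Phi(\theta)$ with
$\theta>\theta_*$. The interval $(\cE_{m-1},\cE_m)$ is called step $m$.
It is non--empty for $m>\theta_*$.

\subsection{Results}
\label{sec2.2}

For a finite configuration $Y$ of scatterers, let $\Lambda$ be the
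diagonal matrix of its strengths, $V$ the matrix with columns $v_y$,
$y\in Y$, and $J$ the positive semidefinite matrix
$[J_0(k|y-y'|)]_{y,y'\in Y}$, with $J_0$ the Bessel function. We add a
subscript $Y$ where necessary. Let $\vartheta(Y)$ be the largest
eigenvalue of $\Lambda^{1/2}J\Lambda^{1/2}$. It depends only on the
strengths and on the scaled positions $z_i=k(y_i-y_1)\in\mathbb{R}^2$.
For $\theta>m-1$ we put
\begin{equation}\label{vol}
\cV(\theta)=\frac1{m!}\int\one[\vartheta>\theta]\,
\prod_{i=2}^m d^2z_i\prod_{i=1}^m\nu(\lambda_i)\,d\lambda_i,\qquad
\rho(E)=-\frac{\cV'(\theta)}{\Phi'(\theta)} .
\end{equation}
We shall see that $\rho$ is continuous and positive on step $m$. The
relevant scales are
\begin{equation}\label{scales}
n=L\Big(\frac{L}{4\pi^2k^2}\Big)^{m-1}\asymp k^{2-m\gamma},\qquad
\tau=\frac{\sqrt k}{N},\qquad n\tau\asymp k^\sigma,\qquad
\sigma=\frac12-(m-1)\gamma .
\end{equation}
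The level spacing will be of order $1/n$, and $\tau$ is the coupling
between distant clusters. Our assumption on $\gamma$ excludes
$\sigma=0$.

\begin{theorem}\label{th1}
The eigenvalue distribution of $H$ converges in probability to the law
which one obtains with independent Gaussian vectors of covariance $1/N$
in place of the $v_{x_l}$. The upper edge of this law is $\cE_1$,
whereas the largest eigenvalue of $H$ tends to
$\cE_{\lfloor2/\gamma\rfloor}$ in probability. If $\theta_*<m<2/\gamma$
and $E$ lies in step $m$, then $n^{-1}\#\{j:E_j>E\}\to\cV(\theta)$ in
the mean.
\end{theorem}

To describe the wave functions, we fix for given $m\ge2$ any $a$ with
\begin{equation}\label{adef}
0<100\,ma<\min\big(\gamma,\,1-\gamma,\,|\sigma|,\,|2-m\gamma|\big),
\qquad\text{and put}\quad r=k^{8a-1}.
\end{equation}
Two scatterers are joined if their distance is at most $r$. The
connected components are the \emph{clusters}. A cluster is \emph{large}
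if it has at least $m$ points, and \emph{small} otherwise. The share of
a large cluster $X$ in the state $u_j$ is
\[
q_j(X)=\frac{W_j(X)}{W_j},\qquad
W_j(X)=\sum_{l\in X}\lambda_l\langle v_{x_l},u_j\rangle^2,\qquad
W_j=\sum_{X\text{ large}}W_j(X),
\]
with $0/0=0$. In the next two theorems $\theta_*<m<2/\gamma$, and $I$
is a compact interval of positive length in step $m$.

\begin{theorem}\label{th2}
Let $\sigma<0$, and let $\ell=\ell(k)$ satisfy $\ell w\to\infty$. Apart
from exceptions of mean number $o(n)$, every state with $E_j\in I$ has
a cluster $X$ of $m$ scatterers such that $q_j(X)=1-o(1)$ and all but
$o(1)$ of $\int u_j^2$ lies within distance $\ell$ of $X$. For every
fixed $E_0$ in step $m$, the points $n(E_j-E_0)$ converge in law to a
Poisson process of intensity $\rho(E_0)$.
\end{theorem}

\begin{theorem}\label{th3}
Let $0<\sigma'<\sigma$. Then
\[
\liminf_{k\to\infty}\ \frac1n\,\EE\sum_{E_j\in I}\ \sum_{X\text{ large}}
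q_j(X)\,\one\big[q_j(X)\le k^{-\sigma'}\big]>0 .
\]
\end{theorem}

By Theorem~\ref{th3}, on average a positive fraction of the states
spreads a positive part of its weight over at least of order
$k^{\sigma'}$ clusters. The two kinds of behaviour are separated by
\begin{equation}\label{edge}
E_{\rm mob}=\cE_{\lceil1/(2\gamma)\rceil},
\end{equation}
and it is in this sense that we speak of a mobility edge. Take for
example $h=0$ and $L/N=4$, as in figure~1 of Ref.~\cite{GS}. For
$\lambda_0\to1$ we have $\Phi(\theta)\to\theta+4\theta/(\theta-1)$, and
the band ends at $9$. For $\gamma=0.12$ the mobility edge then lies at
$10$, and the spectrum ends near $20.3$.

\subsection{Averages over Clusters}
\label{sec2.3}

The constants $C,c>0$ do not depend on $k$. An event has
\emph{overwhelming} probability if it fails with probability
$O(k^{-p})$ for every $p$. The symbols $O_P$ and $o_P$ denote bounds in
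probability.

Let $\mm(dY)$ equal $(L^p/p!)\prod_i dy_i\,\nu(\lambda_i)d\lambda_i$ on
connected configurations of $p$ points, and zero on disconnected ones.
The multivariate Mecke formula~\cite{LP} gives, for $\Psi\ge0$,
\begin{equation}\label{mecke}
\EE\sum_{\text{clusters }X}\Psi(X,\omega\setminus X)
=\EE\int\Psi(Y,\omega)\,\one[\dist(Y,\omega)>r]\,\mm(dY).
\end{equation}
It can be iterated for several distinct clusters. The measure $\mm$ is
translation invariant, and by counting spanning trees we find
\begin{equation}\label{mass}
\mm\{|Y|=p\}\le L(C\epsilon)^{p-1},\qquad
\epsilon=Lr^2\asymp k^{16a-\gamma}.
\end{equation}
In particular, the configurations which come within $r$ of a given
point have measure $O(\epsilon)$. The set $B$ of all scatterers in
large clusters has mean size $O(\bar n)$, where
$\bar n=L\epsilon^{m-1}\asymp nk^{16a(m-1)}$. By~\eqref{adef},
\begin{equation}\label{small}
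\epsilon+1/w\le k^{-8a},\qquad
\bar n\epsilon+k^{2a}\bar n^2/N=o(n),\qquad \bar n\ln k=o(N).
\end{equation}

We also separate a common factor from the strengths of $Y$. Write
$\lambda_i=e^t\hat\lambda_i$ with $\hat\lambda_1=1$, and let $\hat Y$
comprise the positions and the $\hat\lambda_i\in[\lambda_0,1/\lambda_0]$.
Then $\mm(dY)=\varpi\,dt\,\hat\mm(d\hat Y)$ with
$\varpi=\prod_i\lambda_i\nu(\lambda_i)$, and $\hat\mm$ also
obeys~\eqref{mass}. For $|Y|=m$, let $\varpi_\theta(\hat Y)$ be the
value of $\varpi$ at the $t$ for which $\vartheta(Y)=\theta$.

If $m$ points split into two groups many wavelengths apart, then
$\vartheta\le m-1+o(1)$. So for $\theta>m-1$ the condition
$\vartheta\ge\theta$ confines the $z_i$ to a bounded set. For large $k$
this gives
\begin{equation}\label{volm}
n\cV(\theta)=\mm\{|Y|=m,\ \vartheta>\theta\},\qquad
-n\theta\,\cV'(\theta)=\int\varpi_\theta\,d\hat\mm .
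\end{equation}
Thus $\cV$ is continuously differentiable. By moving the points
together and raising the strengths within $(\lambda_0,1)$, one makes
$\vartheta$ take every value in $(1,m)$. Hence $\rho>0$ on step $m$.

Finally, adding $Y$ changes a Green function $G=(E-H)^{-1}$ into
\begin{equation}\label{wood}
G^+=G+GVTV^*G,\qquad T=(\Lambda^{-1}-V^*GV)^{-1},\qquad
G^+V\Lambda=GVT .
\end{equation}

\section{The Density of States}
\label{sec3}

In Section~\ref{sec3.1} we show that the small clusters produce no
levels in step $m$, and we compute their Green function. The large
clusters are put back in Section~\ref{sec3.2}.

\subsection{The Green Function without the Large Clusters}
\label{sec3.1}

Let $H^\circ$ be the Hamiltonian with the small clusters only, and let
$R=(E-H^\circ)^{-1}$.

\begin{lemma}\label{lem1}
Let $m\ge2$, and let $E$ range over a compact subset of
$(\cE_{m-1},\infty)$. With overwhelming probability $H^\circ\le E-c$ and
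\begin{equation}\label{local}
R(x,y)=\frac{J_0(k|x-y|)}{\theta}+o(1),\qquad
R^2(x,y)=\frac{J_0(k|x-y|)}{\theta^2\Phi'(\theta)}+o(1),
\end{equation}
uniformly in $E$ and in all $x,y$ farther than $r$ from the small
clusters.
\end{lemma}

We insert the clusters one at a time while raising the energy. This
combines the barrier method~\cite{BSS,SV} with the method of
characteristics~\cite{vSW}.

\paragraph{The flow.}
Fix $\theta$. Give the small clusters independent uniform labels in
$[0,1]$. Let $H_t$ contain those with label at most $t$, and let $D_t$
be the set of points farther than $r$ from them. Put
\[
R_t=(\zeta+tb_1-H_t)^{-1},\qquad M=R_0,\qquad
\mu=\frac1{\theta^2\zeta'},\qquad \kappa_t=\frac1{1-tb_2\mu}.
\]
The function $\kappa_t$ is bounded, because
$1-b_2\mu=\Phi'/\zeta'>0$. The averages of $(\zeta-x)^{-1}$ and
$(\zeta-x)^{-2}$ over $[0,h]$ are $1/\theta$ and $\mu$. By~\eqref{A1}
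these are the values of $M(x,x)$ and $M^2(x,x)$ up to $O(1/w)$, and both
kernels are $O(k^{-4a})$ for $|x-y|\ge r/2$. Define
\[
e_1=\sup_{x,y\in D_t}|(R_t-M)(x,y)|,\qquad
e_2=\sup_{x,y\in D_t}|(R_t^2-\kappa_tM^2)(x,y)| .
\]
We stop the process as soon as $e_1\ge k^{-a}$, $e_2\ge k^{-a/2}$ or
$\|R_t\|\ge k^{a/4}$.

Before stopping, $\|R_tv_x\|\le C$ on $D_t$. A small $Y\subset D_t$ has
$\tr V^*R_tV\le(m-1)/\theta+o(1)<1-c$, so the matrix $T$
in~\eqref{wood} is positive and bounded. The same holds for the jump
$\Delta=R_tVTV^*R_t$. Consequently $0\le H_t<\zeta+tb_1$ and $R_t\ge c$,
up to and including the stopping time.

By~\eqref{mecke} with labels, small clusters arrive at the rate
$\pi_t(Y)\mm(dY)$, where $\pi_t(Y)$ is the probability of
$\dist(Y,\omega)>r$ given the clusters inserted so far. It vanishes
unless $Y\subset D_t$. In that case $\pi_t(Y)=1-O(\epsilon)$, since
by~\eqref{mecke} the conditional mean number of clusters near $Y$ that
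have not been inserted is $O(\epsilon)$.

\paragraph{The drift.}
We claim that
\begin{equation}\label{drift}
\int VTV^*\,\pi_t\,d\mm=b_1+A_1,\qquad
\int VT(V^*R_t^2V)TV^*\,\pi_t\,d\mm=b_2\mu\kappa_t+A_2,
\end{equation}
with $\|A_1\|\le C(e_1+k^{-4a})$ and $\|A_2\|\le C(e_1+e_2+k^{-4a})$.
By~\eqref{frame} and~\eqref{mass}, clusters of several points
contribute $O(\epsilon)$. For a single point,
$T=\lambda\theta/(\theta-\lambda)+O(e_1+1/w)$ and
$V^*R_t^2V=\mu\kappa_t+O(e_2+1/w)$. So~\eqref{frame}
gives~\eqref{drift}, provided that the excluded region is negligible.
This is the case, because
\[
N\int_{\TT\setminus D_t}v_yv_y^*\,dy\le
N\int_{|x|\le r}\sum_lv_{x_l+x}v_{x_l+x}^*\,dx\le C\epsilon .
\]
Here the sum runs over the inserted scatterers, and by translation its
norm is at most $\|H_t\|/\lambda_0$. Between jumps
$\dot R_t=-b_1R_t^2$. The drifts of $R_t$ and of $R_t^2-\kappa_tM^2$ are
therefore
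\begin{equation}\label{drift2}
R_tA_1R_t\quad\text{and}\quad
b_2\mu\kappa_t(R_t^2-\kappa_tM^2)+R_tA_2R_t+R_t^2A_1R_t+R_tA_1R_t^2 .
\end{equation}

\paragraph{The fluctuations.}
Since $v_x$ is $Ck$--Lipschitz in $x$, it suffices to follow pairs $x,y$
from a grid of mesh $k^{-10}$, as long as both lie within $k^{-10}$ of
$D_t$. During this time no cluster arrives within $r/2$ of $x$ or $y$.
We omit such jumps from the martingale, which changes the drift by
$O(\epsilon k^{a/4})$. For the other jumps
$\|V^*R_tv_x\|\le Ck^{-a}$ and $\|V^*R_t^2v_x\|\le Ck^{-a/2}$, and
likewise for $y$. So $R_t(x,y)$ and $R_t^2(x,y)$ jump by at most
$Ck^{-3a/2}$. The vectors $R_tv_x$ and $R_t^2v_x$ have norms
$O(k^{a/4})$, so by~\eqref{A2} the predictable quadratic variations are
at most $Ck^{-3a}$.

Freedman's inequality~\cite{Fr} says that a martingale with jumps at
most $b$ and predictable variation at most $v$ reaches modulus $s$ with
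probability at most $2\exp(-s^2/2(v+bs))$. Thus all our martingales
stay below $k^{-5a/4}$ with overwhelming probability. On this
event~\eqref{drift2} yields
\[
e_1(t)\le Ck^{-5a/4}+C\int_0^te_1,\qquad
e_2(t)\le Ck^{-5a/4}+C\int_0^t(e_2+k^{a/4}e_1).
\]
By Gronwall's inequality $e_1\le Ck^{-5a/4}$ and $e_2\le Ck^{-a}$. So
neither of them stops the process.

\paragraph{The norm.}
Fix an integer $p$ and expand $\tr(R_t+\Delta)^p$. The terms linear in
$\Delta$, together with $\dot R_t$, give the drift
$p\tr R_t^{p+1}A_1\le C_p\tr R_t^p$. A term with $q\ge2$ factors
$\Delta$ is bounded by
\[
C_p\prod_{i=1}^q\tr V^*R_t^{2+j_i}V
\le C_p\big(\tr V^*R_t^2V\big)^{q-1}\tr V^*R_t^{2+p-q}V
\le C_p\tr V^*R_t^pV ,
\]
where $\sum j_i=p-q$. We used H\"older's inequality and $R_t\ge c$.
Since $\int VV^*d\mm\le C$, the whole drift is at most $C_p\tr R_t^p$.
The stopped process thus has $\EE\tr R_t^p\le C_pN$, and the norm
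reaches $k^{a/4}$ with probability at most $C_pNk^{-ap/4}$.

With overwhelming probability the process therefore runs to $t=1$, where
$R_1=R$. Since $\kappa_1\mu=1/\theta^2\Phi'$, equation~\eqref{local}
follows from~\eqref{A1}. The result at one slightly smaller energy gives
$H^\circ\le E-c$. Then $R$ is Lipschitz in $E$, and a grid of energies
gives the uniformity. This proves Lemma~\ref{lem1}.

\subsection{The Band and the Steps}
\label{sec3.2}

We now prove Theorem~\ref{th1}. First take $m=2$. Then $H-H^\circ$ has
rank $o_P(N)$, and $N^{-1}\tr R=\int R(x,x)\,dx\to1/\theta$, because
$D_1$ has measure $1-o_P(1)$. The eigenvalue distribution thus converges
to a law on $[0,\cE_1]$ whose Stieltjes transform at $\Phi(\theta)$ is
$1/\theta$. This is the equation of Marchenko and Pastur~\cite{MP} for
Gaussian vectors. As $\Phi'(\theta_*)=0$, the transform cannot be
analytic at $\cE_1$, which is therefore the edge.

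Next take $m=\lfloor2/\gamma\rfloor+1$. Then $\bar n\to0$, so
$H=H^\circ$ with probability tending to one. Hence
$\|H\|\le\cE_{\lfloor2/\gamma\rfloor}+o_P(1)$.

From now on $\theta_*<m<2/\gamma$, and $\Omega$ is the event of
Lemma~\ref{lem1} for $E\in I$. Like $R$, it depends only on the small
clusters, and it is unchanged when a large cluster is added or removed
in~\eqref{mecke}. Its complement is negligible, as there are only $N$
levels. On $\Omega$, the number of $E_j>E$ equals the number of
eigenvalues above $1$ of $\Lambda_B^{1/2}V_B^*RV_B\Lambda_B^{1/2}$
(the Birman--Schwinger principle).

Clusters of more than $m$ points occupy on average $O(\bar n\epsilon)=o(n)$
rows of this matrix. By~\eqref{mecke} and~\eqref{frame}, the squares of
the entries between different clusters have a sum of mean at most
\[
C\bar n^2\,\EE\,\one_\Omega\iint R(x,y)^2\,dx\,dy\le C\bar n^2/N=o(n).
\]
For any $\eta>0$ these entries thus form the sum of a matrix of norm at
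most $\eta$ and a matrix of mean rank $o(n)$. The remaining diagonal
blocks are $\theta^{-1}\Lambda^{1/2}J\Lambda^{1/2}+o(1)$. Taking the
trace shows that their second eigenvalue is at most
\begin{equation}\label{second}
m/2\theta+o(1)<1-c .
\end{equation}
Up to $o(n)$, the count therefore lies between the numbers of
$m$--point clusters with $\vartheta>\theta(1\pm2\eta)$.

The number of $m$--point subsets of $\omega$ with $\vartheta>\theta$ has
mean $n\cV(\theta)$. Its variance comes from overlapping subsets and is
$O(n)$. On average only $O(\bar n\epsilon)$ of these subsets lie in
bigger clusters. Letting $\eta\to0$ proves the last claim of
Theorem~\ref{th1}. That claim, or the band if there are no steps, gives
the lower bound on the largest eigenvalue.

We note for later use that $W_j=E_j-\langle u_j,H^\circ u_j\rangle$, so
\begin{equation}\label{Wj}
c\le W_j\le C\qquad\text{on $\Omega$, for $E_j\in I$.}
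\end{equation}

\section{Localized States above the Mobility Edge}
\label{sec4}

Here $\sigma<0$. In Section~\ref{sec4.1} we show that the large clusters
hardly affect the Green function at a typical point. The wave functions
are obtained in Section~\ref{sec4.2} and the level statistics in
Section~\ref{sec4.3}.

\subsection{The Coupling between Clusters}
\label{sec4.1}

\begin{lemma}\label{lem2}
Let $s=1-|\sigma|/10$ and $G=(E-H)^{-1}$. For large $k$ and all $E\in I$,
\[
\EE\,\one_\Omega\int\|(G-R)v_x\|^s\,dx\le k^{\sigma/2},
\]
where the bounds~\eqref{squares} below are included in $\Omega$.
\end{lemma}

The indicator of a dyadic square of side $d\ge1/k$ has
$\mathcal{D}\le Ckd\ln k$ in the notation of~\eqref{A3}. By Chernoff's
bound, $\Sigma\le kd\ln^2k$ for all these indicators with overwhelming
probability. Then~\eqref{A3} gives
\begin{equation}\label{squares}
\iint_{Q\times Q'}R(x,y)^2\,dx\,dy\le Cd\,\tau^2\ln^2k
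\end{equation}
for all $E\in I$ and all distinct dyadic squares $Q,Q'$ of side $d$. For
the smallest squares the bound also holds with $Q=Q'$, because $R$ is
bounded. These bounds concern only the small clusters, and we keep them
in $\Omega$ from now on.

Let $\cK$ be the operator on $L^2(\TT)$ with kernel $|R(x,y)|^s$. We
partition $\TT\times\TT$ into products of distinct squares with a common
parent, and products of the smallest squares with themselves. At a given
scale each square has at most four partners. By H\"older's inequality
each block has norm at most $C(d\tau^2\ln^2k)^{s/2}$. Summing over the
scales, we find
\begin{equation}\label{Knorm}
\|\cK\|\le C\tau^s\ln k .
\end{equation}

We now use fractional moments, following Aizenman and
Molchanov~\cite{AM}. Let $G^X$ be the Green function with the large
cluster $X$ removed. By~\eqref{wood},
\[
(G-R)v_x=\sum_{X\text{ large}}G^XV_X\,
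(\Lambda_X^{-1}-V_X^*G^XV_X)^{-1}\,V_X^*Rv_x .
\]
In each term only the inverse matrix depends on the strengths of $X$.
The $1/\lambda_l$ are independent with bounded density, so by Wegner's
estimate~\cite{We} its norm exceeds $t$ with probability at most
$C|X|/t$. Its $s$-th moment is thus at most $C|X|$. Moreover,
\[
\|G^XV_X\|^s\le\sum_{y'\in X}\big(C+\|(G^X-R)v_{y'}\|^s\big).
\]
We iterate, removing one cluster each time. The average of
$\|(G-R)v_x\|^s$ over the strengths in $B$ is then at most
\[
\sum_{q\ge1}\ \sum_{X_1,\dots,X_q}\ \prod_{i=1}^qC|X_i|
\sum_{y_i,y_i'\in X_i}\cK(x,y_1)\cK(y_1',y_2)\cdots\cK(y_{q-1}',y_q),
\]
where the $X_i$ are distinct large clusters. By~\eqref{mecke}, each sum
over $X_i$ is bounded in the mean by an integral with respect to $\mm$,
at fixed $R$. That integral is the bilinear form
\[
(f,f')\mapsto\int_{|Y|\ge m}|Y|\sum_{y,y'\in Y}f(y)f'(y')\,\mm(dY).
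\]
By translation invariance its norm on $L^2(\TT)$ is at most
$\int_{|Y|\ge m}|Y|^3d\mm\le C\bar n$. The quantity in the lemma is
therefore at most $\sum_{q\ge1}(C\bar n\tau^s\ln k)^q$.
By~\eqref{scales} and~\eqref{adef}, $\bar n\tau^s\le Ck^{0.64\,\sigma}$.
This proves Lemma~\ref{lem2}.

\subsection{The Wave Functions}
\label{sec4.2}

The levels in $I$ are almost surely simple. Indeed, for almost all
strengths each eigenprojection $P$ is locally analytic in them, and
$Pv_{x_l}v_{x_l}^*P=(\partial E/\partial\lambda_l)P$. If $P$ has rank two
or more, this forces $Pv_{x_l}=0$ for all $l$, and then $E\le h$.

Add a large cluster $Y$ to $\omega$ and vary the parameter $t$ of
Section~\ref{sec2.3}. Then $dE_j/dt=W_j(Y)$. We change variables from
$t$ to the energy, which is the spectral averaging of Simon and
Wolff~\cite{SW}. For bounded $\Psi$, equation~\eqref{mecke} becomes
\begin{multline}\label{master}
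\EE\,\one_\Omega\sum_{E_j\in I}\sum_{X\text{ large}}q_j(X)\,
\Psi(E_j,u_j,X,\omega\setminus X)\\
=\int_IdE\ \EE\,\one_\Omega\int_{\dist(Y,\omega)>r}\hat\mm(d\hat Y)
\sum_t\frac{\varpi}{W}\,\Psi(E,u,Y,\omega).
\end{multline}
The last sum runs over the at most $|Y|$ values of $t$ for which
$A=\Lambda^{1/2}V^*GV\Lambda^{1/2}$ has the eigenvalue $1$. Here $G$
belongs to $\omega$. If $A\alpha=\alpha$ with $\|\alpha\|=1$, the new
eigenfunction $u$ is proportional to $G\chi$, where
$\chi=V\Lambda^{1/2}\alpha$, and $W$ is the corresponding value of $W_j$.

Let $\Pi$ project onto the levels of $H$ within $k^{a/2}/n=o(1)$ of $E$.
On $\Omega$ its rank is at most $|B|$. We call $(\omega,\hat Y)$
\emph{regular} at $E$ if $\Omega$ holds, $|Y|=m$, $\dist(Y,\omega)>r$ and
\begin{equation}\label{regular}
\|(G-R)V\|\le k^{-a},\qquad \|\Pi RV\|\le k^{-a}.
\end{equation}
We have $\int\|\Pi Rv_y\|^2dy\le C|B|/N$. Together with
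Lemma~\ref{lem2} and Markov's inequality, this bounds the
$\PP\times\hat\mm$--measure of the other pairs by
\[
C\bar n\big(\epsilon+k^{a+\sigma/2}+k^{2a}\bar n/N\big)=o(n).
\]
By~\eqref{mass} and~\eqref{Wj}, they contribute $o(n)$ to the energy
integrand in~\eqref{master}, uniformly in $E$.

For a regular pair, \eqref{local} gives
\begin{equation}\label{AA}
A=\theta^{-1}\Lambda^{1/2}J\Lambda^{1/2}+o(1),\qquad
\Lambda^{1/2}V^*G^2V\Lambda^{1/2}=\frac{A}{\theta\Phi'}+o(1).
\end{equation}
By~\eqref{second}, only the largest eigenvalue of $A$ can equal $1$ when
$\varpi>0$. This fixes $t$ and gives $\vartheta(Y)=\theta+o(1)$.
Furthermore $\|\Lambda^{1/2}V^*G\chi\|=1$ and
$\|G\chi\|^2=1/\theta\Phi'+o(1)$. The other large clusters together
carry only
\[
\langle G\chi,(H-H^\circ)G\chi\rangle
=\langle G\chi,(E-H^\circ)(G-R)\chi\rangle=O(k^{-a}).
\]
Hence the share of $Y$ is $1-O(k^{-a})$, and
\begin{equation}\label{weight}
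\sum_t\frac{\varpi}{W}=\frac{\varpi_\theta}{\theta\Phi'}+o(1).
\end{equation}
Both weights vanish outside a deterministic, translation invariant set
of $\hat\mm$--measure $O(n)$. The limiting weight does not depend on
$\omega$, and by~\eqref{volm} its integral is $n\rho(E)$.

It remains to locate $G\chi=R\chi+o(1)$ in space. We may assume
$\ell\le1$. Apply~\eqref{A3} to $f(x)=e^{ipx_1}$ and $e^{ipx_2}$, and
average over the integers $1\le p\le C/\ell$. The average of
$|f(x)-f(y)|^2$ is at least $c$ for $|x-y|>\ell$. Therefore
\[
\EE\,\one_\Omega\iint_{|x-y|>\ell}|(Rv_y)(x)|^2\,dx\,dy
\le\frac{Ck}{N\ell}\le\frac{C}{w\ell}\to0 .
\]
Now let $\Psi$ indicate that $X$ fails one of the requirements of
Theorem~\ref{th2}, with a tolerance that tends to zero slowly enough.
Then~\eqref{master} is $o(n)$. Since $\sum_Xq_j(X)=1$, this proves the
first part of the theorem.

\subsection{Poisson Statistics}
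\label{sec4.3}

We show that for a regular pair the new cluster adds the level $E$ and
moves the other nearby levels by only $o(1/n)$. By~\eqref{regular},
\[
\|\Pi V\|\le(k^{a/2}/n)\,\|\Pi GV\|=o(1/n).
\]
Replacing $V$ by $(1-\Pi)V$ in $H+V\Lambda V^*$ thus shifts every level
by $o(1/n)$. The resulting operator commutes with $\Pi$, and on the
range of $\Pi$ it has the old levels. On the complement, an energy
$E'=E+O(1/n)$ is a level if and only if $1$ is an eigenvalue of
\[
\Lambda^{1/2}V^*(1-\Pi)G(E')V\Lambda^{1/2}
=\Big(1-\frac{E'-E}{\theta\Phi'}\Big)A+o(1/n).
\]
We used~\eqref{AA}, and that the remaining poles are at least
$k^{a/2}/n$ away from $E$. The largest eigenvalue decreases strictly and
passes $1$ at $E'=E+o(1/n)$. The others stay below $1$. This proves the
assertion.

Choose $I$ with $E_0$ in its interior. Let $\phi\ge0$ be continuous with
compact support, and put $\Xi=\sum_j\phi(n(E_j-E_0))$ and
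$\mathcal{L}(z)=\EE e^{-z\Xi}$. By~\eqref{master} and~\eqref{weight},
intervals of length $O(1/n)$ contain $O(1)$ levels on average. So shifts
of $o(1/n)$ change $\Xi$ by $o_P(1)$. In~\eqref{master} we now take
$\Psi=\phi(n(E-E_0))\,e^{-z\Xi(\omega\cup Y)}$. The energy integral has
length $O(1/n)$, and we obtain
\[
-\mathcal{L}'(z)=\rho(E_0)\,\mathcal{L}(z)
\int_{\mathbb{R}}\phi(x)e^{-z\phi(x)}dx+o(1),
\]
uniformly for $0\le z\le1$. Hence
$\mathcal{L}(1)\to\exp(-\rho(E_0)\int(1-e^{-\phi}))$. This is the
Laplace functional of the Poisson process, and Theorem~\ref{th2} is
proved.

\section{Resonant States below the Mobility Edge}
\label{sec5}

Here $\sigma>0$. Two test clusters are introduced in
Section~\ref{sec5.1}. In Section~\ref{sec5.2} we show that their
coupling cannot greatly exceed the level spacing unless the wave
functions spread. In Section~\ref{sec5.3} we show that it does exceed
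the spacing with positive probability.

\subsection{Two Test Clusters}
\label{sec5.1}

Fix $E_0=\Phi(\theta_0)$ in the interior of $I$, and a configuration $Z$
of $m$ points with $\vartheta(Z)=\theta_0$ and strengths in
$(\lambda_0,1)$. Let $\Lambda_-$ arise from $\Lambda$ by setting the
first strength to zero. For $\theta>m-1$ the matrix
$1-\Lambda_-J/\theta$ has a bounded inverse, and
\[
\det(1-\Lambda J/\theta)=(1-\lambda_1\Gamma)\det(1-\Lambda_-J/\theta),
\qquad \Gamma=\big[J(\theta-\Lambda_-J)^{-1}\big]_{11}.
\]
So $1/\Gamma=\lambda_1$ at $(Z,\theta_0)$. We call the $z_i$ together
with $\lambda_2,\dots,\lambda_m$ the \emph{shape}. Choose a bounded
neighbourhood of the shape of $Z$ and an interval $I_0\subset I$ around
$E_0$ on which $1/\Gamma$ stays in a compact part of $(\lambda_0,1)$.

We draw independently the process $\omega$, a uniform energy
$E\in I_0$, two shapes from this neighbourhood with the weight
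in~\eqref{vol}, and a uniform pair $(y,y')$ with $y-y'$ in the set $U$
of~\eqref{A4}. This defines clusters $Y,Y'$ with first points $y,y'$,
whose strengths $\lambda,\lambda'$ are left open. The resulting law
$\PP_*$ is symmetric in $Y$ and $Y'$. With probability tending to one,
$\Omega$ holds and both clusters are farther than $r$ from $\omega$. We
claim that $\mathbf{V}=(V,V')$ satisfies
\begin{equation}\label{typ}
\mathbf{V}^*G\mathbf{V}=\theta^{-1}(J\oplus J')+o_P(1),\qquad
\|G\mathbf{V}\|=o_P(\sqrt N).
\end{equation}

To see this, let $P$ project onto the levels of $H$ above a fixed energy
which lies below $I$ and, on $\Omega$, above the spectrum of $H^\circ$.
Its rank is at most $|B|=O_P(\bar n)$. The operator $(1-P)G-R$ is
bounded and has rank at most $2|B|$. By~\eqref{frame} it therefore maps
$v_x$, for uniform $x$, to a vector of norm $o_P(1)$. Next discard the
energies within $\eta/\bar n$ of the levels in $P$, which have measure
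$O_P(\eta)$. Integrating over the other energies and taking $\eta$ small
shows $\tr P|G|=O_P(\bar n\ln k)=o_P(N)$, and hence $\tr PG^2=o_P(N^2)$.
By~\eqref{frame}, $(P|G|)(x,x)=o_P(1)$ and $\|PGv_x\|=o_P(\sqrt N)$.
Each point of $Y\cup Y'$ is uniform, so~\eqref{typ} follows
from~\eqref{local} and the Cauchy--Schwarz inequality.

Let $\tilde G$ be the Green function with both clusters added, except
for the points $y$ and $y'$. Put
\[
F=\tilde G(y,y'),\qquad S=\|\tilde Gv_y\|^2,\qquad
S'=\|\tilde Gv_{y'}\|^2,\qquad
\psi=(E-H-V\Lambda_-V^*)^{-1}v_y .
\]
We have $\tilde G\mathbf{V}=G\mathbf{V}
\big(1-(\Lambda_-\oplus\Lambda_-')\mathbf{V}^*G\mathbf{V}\big)^{-1}$, and
a similar formula for $\psi$. By~\eqref{typ}, the quantities
$\mathbf{V}^*\tilde G\mathbf{V}$ and $V^*\psi$ are bounded with
probability tending to one, and $\|\tilde G\mathbf{V}\|=o_P(\sqrt N)$.
Moreover $\tilde G(y,y)$ and $\langle v_y,\psi\rangle$ equal
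$\Gamma+o_P(1)$, and likewise for $y'$.

Given $(\omega,E,Y)$, each point of $Y'$ has a bounded density. Thus
$\|V'^*\psi\|=O_P(N^{-1/2})\|\psi\|$. From
$\tilde Gv_y=\psi+\tilde GV'\Lambda_-'V'^*\psi$ we get
$S=(1+o_P(1))\|\psi\|^2$ and $|F|=O_P(\sqrt{S/N})$. Since $S'=o_P(N)$,
symmetry gives
\begin{equation}\label{ratio}
|F|\sqrt{S'/S}=o_P(1),\qquad |F|\sqrt{S/S'}=o_P(1).
\end{equation}

\subsection{A Sum Rule}
\label{sec5.2}

Each state obeys $\sum_{X\ne X'}W_j(X)W_j(X')\le E_j^2$, and $I_0$
contains $O(n)$ levels on average. We apply~\eqref{mecke} twice and keep
only the contributions of the points $y$ and $y'$ of the test clusters.
This gives
\begin{equation}\label{sumrule}
n^2\,\EE_*\,\one[\dist(Y\cup Y',\omega)>r]\iint
\sum_{E_j\in I_0}W_j(y)W_j(y')\,
\nu(\lambda)\nu(\lambda')\,d\lambda\,d\lambda'\le Cn .
\end{equation}
As $dE_j/d\lambda=W_j(y)/\lambda$, the double integral equals
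$\int_{I_0}dE\int d\lambda'\,\nu(\lambda')\,\lambda\nu(\lambda)W(y')$.
Here $\lambda$ is tuned so that $E$ is a level, and $W(y')$ refers to
that level. In terms of the detuning $\Delta=1/\lambda'-\tilde G(y',y')$,
\[
\frac1\lambda=\tilde G(y,y)+\frac{F^2}{\Delta},\qquad
u=\tilde Gv_y+\frac F\Delta\,\tilde Gv_{y'},\qquad
W(y')=\frac{F^2}{\lambda'\Delta^2\|u\|^2},
\]
where $u$ is the unnormalized eigenfunction.

We restrict to $\Delta_0\le\Delta\le2\Delta_0$ with
$\Delta_0=|F|\sqrt{S'/S}$. There $\|u\|^2\le4S$ and
$W(y')\ge1/(16S')$. By~\eqref{ratio}, on an event $\mathcal{R}$ of
probability tending to one, both $\lambda$ and $\lambda'$ stay in a
fixed compact part of $(\lambda_0,1)$. On $\mathcal{R}$ the integral over
$\lambda'$ is thus at least $c\Delta_0/S'$. So~\eqref{sumrule} implies
\begin{equation}\label{repulsion}
\EE_*\,\one_{\mathcal{R}}\,\frac{|F|}{\sqrt{SS'}}\le\frac Cn .
\end{equation}

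\subsection{A Lower Bound on the Coupling}
\label{sec5.3}

The direct coupling between the test clusters might be cancelled by
paths through other clusters. We exclude this by subharmonicity, in the
spirit of Herman's bound on Lyapunov exponents~\cite{He}. The input is
that $F$ is known at infinite energy.

\begin{lemma}\label{lem3}
For every $\eta>0$ we have $\liminf\PP_*(|F|\ge k^{-\eta}\tau)>0$.
\end{lemma}

Regard $F$ as a function of the complex energy $z$. By
Theorem~\ref{th1} we may restrict to an event $\|H\|\le C_0$. Then $F$ is
analytic in $\mathcal{O}=\mathbb{C}\setminus[0,C_0+2m]$, and on a large
circle
\begin{equation}\label{residue}
\Big|\frac1{2\pi i}\oint F(z)\,dz\Big|=|K(y,y')|\ge c\tau .
\end{equation}
On compact subsets of $\mathcal{O}$ all Green functions are bounded.
The resolvent identity, applied on the left for $Y$ and on the right for
$Y'$, gives there $|F(z)|\le C\|V^*G(z)V'\|$. A point of $Y$ and a point
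of $Y'$ have a bounded joint density and are at least $1/2$ apart.
So~\eqref{A3} with $f=e^{ix_1}$ and $e^{ix_2}$ shows that $|F(z)|^2$ has
mean at most $C\tau^2$. By the mean value property, the same holds for
its supremum over any compact subset of $\mathcal{O}$.

Suppose the lemma fails along a sequence of $k$. By Markov's inequality,
applied to an exhaustion of $\mathcal{O}$, we can then pick one
realization of $(\omega,Y,Y')$ for each $k$ with two properties. The
functions $F/\tau$ are locally uniformly bounded in $\mathcal{O}$, and
$|F|<k^{-\eta}\tau$ on $I_0$ outside a set of measure $o(1)$.

The function $F$ is rational with real poles, and the moduli of its
residues sum to at most $1$. By Boole's identity, $|F|>t$ on a set of
real energies of measure at most $C/t$. Hence
$\int_{\mathbb{R}}\ln^+|F|\le C$. Let $\mu_z$ be the harmonic measure of
the upper half plane at $z$. Since $\ln(1/\tau)\le2\ln k$,
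\[
\ln\frac{|F(z)|}\tau\le\int\ln\frac{|F|}\tau\,d\mu_z
\le\Big(-\eta\,\mu_z(I_0)+2\big(1-\mu_z(I_0)\big)+o(1)\Big)\ln k .
\]
So $F/\tau\to0$ on the non--empty open set where
$\mu_z(I_0)>2/(2+\eta)$. By Vitali's theorem $F/\tau\to0$ locally
uniformly in $\mathcal{O}$. This contradicts~\eqref{residue} and proves
Lemma~\ref{lem3}.

By the lemma, \eqref{repulsion} and $n\tau\asymp k^\sigma$, we have
$\sqrt{SS'}\ge k^{\sigma-2\eta}$ with probability bounded away from
zero. By symmetry the same is true of
$\|\psi\|^2\ge\frac12k^{\sigma-2\eta}$.

Now add the cluster $Y$ alone, with $1/\lambda=\langle v_y,\psi\rangle$.
Then $\psi$ is an eigenfunction of energy $E$. With probability tending
to one, $\lambda\nu(\lambda)\ge c$ and
$W(Y)\le\|V^*\psi\|^2/\|\psi\|^2\le C/\|\psi\|^2$. We
apply~\eqref{mecke} once and change variables from $\lambda$ to $E$ as
before. The result is
\[
\EE\,\one_\Omega\sum_{E_j\in I_0}\sum_{X\text{ large}}W_j(X)\,
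\one\big[W_j(X)\le Ck^{2\eta-\sigma}\big]\ge cn .
\]
With $2\eta<\sigma-\sigma'$ and~\eqref{Wj}, this proves
Theorem~\ref{th3}.

\section{Summary and Conclusion}
\label{sec6}

For the truncated periodic billiard~\eqref{ham}, the Gaussian
replacement of Refs.~\cite{St,GS} gives the correct band but misses the
states bound to clusters. We determined their density on every step and
found the energy~\eqref{edge} at which localization on single clusters
sets in. If $\lceil1/(2\gamma)\rceil\le\theta_*$, every step of the tail
is localized and has Poisson statistics, which agrees with the picture
proposed by Guhr and St\"ockmann. Otherwise a range of resonant states
separates the band edge from the mobility edge.

Below that edge we have shown spreading only for a positive fraction of
the tail states, on average. We have not determined their spatial extent
or their level statistics. Exactly equal strengths, integer $2/\gamma$
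and billiards with walls are not covered. Like the band edge itself, the
transition belongs to the truncated model, since the long--range
coupling $\tau$ is caused by the sharp cut in the wavenumber. We make no
claim about the untruncated operator.

\appendix
\section{Properties of the Kernel of the Empty Billiard}

\paragraph{Short distances.}
Let $\varphi$ be continuously differentiable on $[0,h]$, with average
$\bar\varphi$. Then
\begin{equation}\label{A1}
\begin{split}
|\varphi(H_0)(x,y)|&\le C(k|x-y|)^{-1/2}+C/w,\\
\varphi(H_0)(x,y)&=\bar\varphi\,J_0(k|x-y|)+O(w|x-y|+1/w).
\end{split}
\end{equation}
To see this, spread each term of the lattice sum over the unit square
around $\xi$. For $x-y\in[-\pi,\pi]^2$ this multiplies the sum by a
factor $1+O(|x-y|^2)$ which is at least $4/\pi^2$. The resulting step
function differs from the radial symbol on the annulus by $O(k)$ in
$L^1$. The angular integral then gives $J_0(|\xi||x-y|)$,
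and~\eqref{A1} follows. Using the second line for $|x-y|\le r$ and the
first otherwise, we see that the kernel is $\bar\varphi J_0+o(1)$
uniformly.

\paragraph{Fourth moments.}
For every $u$,
\begin{equation}\label{A2}
N\int\langle v_x,u\rangle^4dx\le Ck^{-4a}\|u\|^4 .
\end{equation}
We use the large values argument of Hal\'asz and Montgomery. Let
$\|u\|=1$, and let $\kappa=Ck^{-4a}$ bound $|K|$ at distances of at
least $r$. Suppose $\langle v_x,u\rangle^2\ge2\kappa$ at $q$ points with
mutual distances of at least $r$. Their Gram matrix has norm at most
$1+q\kappa$, so $2q\kappa\le1+q\kappa$. The set of all $x$ with
$\langle v_x,u\rangle^2\ge2\kappa$ is thus covered by $1/\kappa$ discs
of radius $r$. By~\eqref{frame}, the left side of~\eqref{A2} is at most
$2\kappa+Nr^2/\kappa$, and~\eqref{small} applies.

\paragraph{Commutators.}
For a function $f$ on $\TT$ with $|f|\le1$, put
\[
\mathcal{D}=k\sum_{p\in\mathbb{Z}^2}|\hat f(p)|^2\min(|p|,w),\qquad
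\Sigma=\mathcal{D}+\sum_l\|(f-f(x_l))v_{x_l}\|^2 .
\]
Let $H'$ contain any subset of the scatterers. If $\|H'\|\le C$, and $z$
is at least $c$ away from zero and from the spectrum of $H'$, then
\begin{equation}\label{A3}
N^2\iint|f(x)-f(y)|^2\,|(z-H')^{-1}(x,y)|^2\,dx\,dy\le C\Sigma .
\end{equation}
Moreover $\EE\Sigma\le C\mathcal{D}$, and each term of the Poisson sum
in $\Sigma$ is at most $4$.

For the proof, extend all operators by zero to $L^2(\TT)$ and let $P_0$
be the projection onto the retained modes. The left side of~\eqref{A3}
is the squared Hilbert--Schmidt norm of the commutator of $f$ with
$(z-H')^{-1}-z^{-1}(1-P_0)$. It is thus at most
$C(\|[f,H']\|_2^2+\|[f,P_0]\|_2^2)$. The symbols of $P_0$ and $H_0$ have
bounded variation along each of $O(k)$ rows and columns of the lattice.
A shift by $p$ therefore changes them by at most $Ck\min(|p|,w)$ in
squared $\ell^2$ norm. So their commutators with $f$ contribute at most
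$C\mathcal{D}$. In the commutator of $f$ with $v_{x_l}v_{x_l}^*$ we may
replace $f$ by $f-f(x_l)$. The scatterers then contribute at most
$4\|H'\|\sum_l\|(f-f(x_l))v_{x_l}\|^2$. The last sum has mean
$\beta\|[f,P_0]\|_2^2\le C\mathcal{D}$.

\paragraph{Long distances.}
There is a set $U=-U$ in $\{1\le|x|\le2\}$, of measure at least $c$, with
\begin{equation}\label{A4}
|K(y,y')|\ge c\tau\qquad\text{for }y-y'\in U .
\end{equation}
This is a variant of the classical lower bound on spherical Lebesgue
constants. Let $\phi\ge0$ be smooth, non--zero and supported in $(1,2)$,
and put $\check\phi(s)=\int\phi(t)e^{ist}dt$. The asymptotics of $J_0$
give, with a constant $c_0\ne0$,
\[
N\int K(x,0)\,\frac{\phi(|x|)e^{ik|x|}}{|x|^{1/2}}\,dx
=c_0\sum_\xi|\xi|^{-1/2}\check\phi(k-|\xi|)+O(Nk^{-3/2}).
\]
A disc of radius $t$ contains $\pi t^2+o(t)$ lattice points. By partial
summation, the sum is therefore
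$2\pi\sqrt k\,\big(\int_0^\infty\check\phi+o(1)\big)$, where
$\int_0^\infty\check\phi=i\int\phi(t)\,dt/t\ne0$. The error term is
$o(\sqrt k)$. So the integral of $|K(x,0)|$ over $1\le|x|\le2$ is at
least $c\tau$. The bound on $[f,P_0]$ for $f=e^{ix_1}$ and $e^{ix_2}$
shows that the integral of $K(x,0)^2$ over this set is at most
$C\tau^2$. The Paley--Zygmund inequality now gives~\eqref{A4}.

\end{document}
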